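# The Worst-Case Cost of Approximating Outdating in Data-Driven Perishable Inventory Management

Claude

*Autonomous unpublished manuscript*

## Abstract

A kitchen that follows an AI ordering assistant needs to know how much the advice can lose, even with ample data. The prescriptive assistant of Nu, Qi, Girotra and Belavina learns the base-stock level that minimizes a surrogate cost, in which outdating is replaced by a lower bound. We determine the worst-case relative optimality gap of this level under bounded iid demand, first-in-first-out issuance, lost sales and zero lead time. For every shelf life $m\ge2$ and all holding, penalty and outdating costs $h,p,\theta$, the gap equals an explicit one-dimensional maximum up to universal constants. We also find its exact leading constant in two long-shelf-life regimes. With fixed positive costs, the gap is asymptotic to $(\theta/p)(p/(h+p))^m$. When both $m$ and $\beta=\theta/(mh)$ grow, its supremum over $p$ is asymptotic to $m(1-\beta^{-1/m})$, which behaves as $\ln\beta$ if $\ln\beta=o(m)$. Without holding cost, the worst-case cost ratio is exactly $m$, and no demand-independent reweighting of the outdating term brings it below $\sqrt m$.

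## 1 Introduction

Food service businesses must balance lost sales against food that expires unsold. The optimal replenishment policy depends on the age of every unit in stock [1][2], so simpler base-stock policies are often used. Even their waste is hard to evaluate, which has motivated a literature on outdating formulas and bounds [3][4][5].

Nu, Qi, Girotra and Belavina [6] build an AI assistant on one such bound. It estimates, from censored sales, the minimizer $\widetilde S$ of a surrogate cost studied by Bu, Gong and Chao [7]. The authors of [6] report that their estimate is consistent and asymptotically normal, and argue that its cost should be close to that of the best base-stock policy. More data can remove the estimation error, but not the error in the target $\widetilde S$. This study determines how large that second error can be.

The closest earlier work is [7]. It shows that the surrogate bounds the optimal cost from below, and that the gap of $\widetilde S$ vanishes in several limits, exponentially fast as the shelf life grows. Its outdating bounds give a cost ratio of at most $m$ (see also [8, Proposition 2]). We know of no matching lower bound for this prescription. Constant-factor guarantees exist for other, age-dependent policies [9], and a tight base-stock ratio is known for nonperishable continuous-review systems [10]. Recent lower bounds for offline inventory learning [11][12] concern limited or censored data. Our contributions are the following.

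**A characterization for all cost parameters.** We give a quantity $G$ such that the worst-case gap lies between $G/9$ and $28G$. The upper bound holds against all policies. The lower bound holds already against base-stock policies and for smooth demand densities. In particular, the gap is $O(\ln(1+\theta/(mh)))$, uniformly in the shelf life and penalty cost.

**The exact leading constant.** If $m\to\infty$ and $\theta/(mh)+mh/p\to\infty$, the gap is $(1+o(1))G$. In this regime, demand laws with at most three values are asymptotically the worst possible.

**A limit on retuning the assistant.** Without holding cost, every choice of weight on the outdating term leaves a worst-case ratio of at least $\sqrt m$. In contrast, the minimizer of a loss with $2m-1$ demands is always within a factor of two of the best base-stock policy.

## 2 Limits of the Prescriptive Assistant

**The Inventory System.** Demands $D_1,D_2,\dots$ are iid, nonnegative and bounded, with distribution $F$. The system starts empty. In period $t$, a policy raises the stock to a level $y_t$ without seeing current or future demand. Orders arrive fresh and immediately. The oldest units are sold first, and unmet demand is lost. A unit still unsold at the end of its $m$-th period is discarded, where $m\ge2$. If $W_t$ is the amount discarded, the period costs
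$$h(y_t-D_t)^++p(D_t-y_t)^++\theta W_t,\qquad h\ge0,\quad p,\theta>0 .$$
Let $C^*$ be the infimum, over all policies, of the upper limit of the expected average cost.

Write $\Sigma_t=D_t+\dots+D_{t+m-1}$, $H(S)=\mathbb E(S-D_1)^+$ and $L(S)=hH(S)+p\,\mathbb E(D_1-S)^+$. Let $w(S)$ be the long-run outdating rate of the base-stock policy $y_t\equiv S$. Its true and surrogate costs are
$$C(S)=L(S)+\theta w(S),\qquad \widetilde C(S)=L(S)+\frac{\theta}{m}\,\mathbb E(S-\Sigma_1)^+ .$$
The weight $\theta/m$ is that of [7] and of Appendix B in [6].

Let $\widetilde S$ minimize $\widetilde C$ over $S\ge0$. The function $C$ is continuous (Appendix A.1), so every consistent estimator $\hat S_n$ of $\widetilde S$ satisfies $C(\hat S_n)\xrightarrow{p}C(\widetilde S)$. The bounds below therefore describe the large-sample performance of every such estimator.

### 2.1 Worst-Case Gap: Matching Bounds

We consider two versions of the gap:
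$$\Gamma=\sup\frac{C(\widetilde S)}{C^*}-1,\qquad \underline\Gamma=\sup\frac{C(\widetilde S)}{\inf_S C(S)}-1 .$$
The first supremum is over all bounded $F$ and all minimizers $\widetilde S$, with $0/0=1$. The second is only over $F$ with a smooth positive density on some interval $[0,\overline D]$, for which $\widetilde S$ is unique. Clearly $\underline\Gamma\le\Gamma$.

Set $\beta=\theta/(mh)\in(0,\infty]$. For $0<q\le1$, define
$$K(q)=\frac{m}{1+q+\dots+q^{m-1}},\qquad \lambda(q)=\frac{\theta q^m/m}{hq+\theta q^m/m},\qquad g(q)=\lambda(q)\,(K(q)-1).$$
Let $q_0\in(0,1)$ be the unique root of $hq+\theta q^m/m=p(1-q)$, and let
$$G=\sup_{0<q\le q_0}g(q).$$

**Theorem 1** (Worst-Case Gap)**.** *For all $m\ge2$, $h\ge0$ and $p,\theta>0$,*
$$G/9\le\underline\Gamma\le\Gamma\le\min\{28G,\ m-1\}.$$

**Theorem 2** (Exact Leading Constant)**.** *Along any sequence of parameters with $m\to\infty$ and $\beta+mh/p\to\infty$, both $\underline\Gamma/G$ and $\Gamma/G$ tend to $1$.*

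**Theorem 3** (Closed Forms)**.** *The following hold for $\Gamma$, and equally for $\underline\Gamma$.*

*(a) For fixed $h,p,\theta>0$ and $m\to\infty$, $\ \Gamma\sim\dfrac{\theta}{p}\Big(\dfrac{p}{h+p}\Big)^m$.*

*(b) If $h>0$, then $\Gamma\le56\ln(1+\beta)$. If moreover $m,\beta\to\infty$, then $\sup_p\Gamma\sim m(1-\beta^{-1/m})$.*

*(c) If $h=0$, then $\Gamma=m-1$ for all $p,\theta>0$.*

*(d) If $m=2$ and $h>0$, then $\sup_p\Gamma=\beta/(\sqrt{1+\beta}+\sqrt2)^2$.*

See Appendices A–C for the proofs. The constants in Theorem 1 are not optimized, and we do not determine $\Gamma$ exactly for general finite $m$.

### 2.2 Hard Instances: Runs of Slow Periods

Suppose that each period is slow with probability $q$, and that food expires only after $m$ consecutive slow periods. The surrogate counts only runs aligned with a fixed grid of spacing $m$. These occur at rate $q^m/m$. Actual runs can start anywhere, and disjoint ones occur $K(q)$ times as often. The factor $\lambda(q)$ is the share of outdating in the surrogate cost of excess stock. The constraint $q\le q_0$ says that the assistant is willing to carry that stock.

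For example, take the parameters $(h,p,\theta,m)=(1,19,3,3)$ of the experiment in [6]. Replace its demand law by the values $1,3,5$ with probabilities $0.65,\ 0.286,\ 0.064$. Then $\widetilde S=5$ and $C(5)\approx3.967$, while $C(3)=3.732$. The prescription loses more than 6% with unlimited data and full adherence.

The main difficulty in Theorem 2 is to rule out worse demand laws. We show that either waste-producing runs persist nearly as long as in these examples, or they also occur at a lower stock level. In the second case the optimal policy pays for them too.

## 3 Changing the Loss

Because the surrogate understates outdating, one might give that term more weight. This has limited value, and it is better to let the loss look at overlapping windows (see Appendix D for proof).

**Proposition 1.** *(a) Let $h=0$. For any $\kappa>0$, possibly depending on $(p,\theta,m)$, let $S_\kappa$ minimize $L(S)+\kappa\frac\theta m\mathbb E(S-\Sigma_1)^+$. Then*
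$$\sup_F\frac{C(S_\kappa)}{\inf_SC(S)}\ge\max\{\kappa,\ m/\kappa\}\ge\sqrt m .$$
*(b) For all $h\ge0$ and all $F$, every minimizer $S'$ of $L(S)+\frac\theta m\mathbb E\max_{1\le t\le m}(S-\Sigma_t)^+$ satisfies $C(S')\le(2-1/m)\inf_SC(S)$.*

The loss in (b) is convex in $S$. It fits the resampling scheme of [6], with $2m-1$ resampled demands in place of $m$.

## A Proof for Theorem 1

The function $K$ is decreasing and $\lambda$ is nondecreasing. Since $K(q)-m(1-q)=K(q)q^m\in[0,1]$, we have
$$m(1-q)\le K(q)\le1+m(1-q).$$
For $1\le k\le m$, write
$$\pi(a)=\mathbb P(\Sigma_1<a),\qquad Q_k(a)=\mathbb P\Big(\min_{t\le k}\Sigma_t<a\Big),\qquad I_k(S)=\int_0^SQ_k(a)\,da=\mathbb E\max_{t\le k}(S-\Sigma_t)^+ .$$

### A.1 Outdating as a Packing Problem

We start from standard pathwise accounting [5][7]. All $y_t$ units present in period $t$ are sold or discarded by period $t+m-1$. Hence, under any policy,
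$$W_t+\dots+W_{t+m-1}\ge(y_t-\Sigma_t)^+. \tag{1}$$
Since $y_t$ is independent of $D_t,D_{t+1},\dots$, averaging gives the lower bound of [7]:
$$C^*\ge\widetilde C(\widetilde S)\ge L(\widetilde S). \tag{2}$$

If $W_{t+m-1}>0$, those $y_t$ units served all demand in the window, so the left side of (1) equals $y_t-\Sigma_t$. Under base-stock level $S$, cumulative outdating $U_T$ therefore vanishes for $T<m$ and satisfies $U_{t+m-1}=\max\{U_{t+m-2},\,U_{t-1}+S-\Sigma_t\}$. It follows that
$$U_T=\max_{\mathcal T}\sum_{t\in\mathcal T}(S-\Sigma_t), \tag{3}$$
where $\mathcal T$ ranges over sets of starting times of disjoint length-$m$ windows in $\{1,\dots,T\}$.

Thus $\mathbb EU_T$ is superadditive, and $w(S)=\lim\mathbb EU_T/T=\sup\mathbb EU_T/T$ exists. By (3), $w$ is Lipschitz in $S$. It changes by at most $\mathbb E|D-D'|$ when demand $D$ is replaced by a coupled demand $D'$.

Among $k\le m$ consecutive starting times, $\mathcal T$ contains at most one. Also, $\mathbb EU_{k+m-1}=I_k(S)$. Hence
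$$\frac{I_k(S)}{k+m-1}\le w(S)\le\frac{I_k(S)}{k}. \tag{4}$$
Taking $k=1$ gives $C\le m\widetilde C$, so $\Gamma\le m-1$ by (2).

### A.2 The Lower Bound

In iid trials with success probability $q$, greedy selection maximizes the number of disjoint runs of $m$ successes. The mean waiting time for one run is $\sum_{i=1}^mq^{-i}$. Disjoint runs therefore occur at rate $K(q)q^m/m$.

*Two demand values.* Fix $0<q<q_0$. Let demand be $0$ with probability $q$ and $1$ otherwise. The slope of $\widetilde C$ is $hq+\theta q^m/m-p(1-q)<0$ on $(0,1)$ and is positive afterwards. So $\widetilde S=1$ is the unique minimizer. By (3), $C(1)=hq+\theta K(q)q^m/m$, while $C(0)=p(1-q)$. As $q\uparrow q_0$, their ratio tends to $1+g(q_0)$.

*Three demand values.* Fix $0<q<q_0$ and put $r_0=(h+\theta q^m/m)/(h+p)$, so that $r_0<1-q$. For $r_0<r<1-q$, let demand take the values $1,\ m,\ 2m-1$ with probabilities $q,\ 1-q-r,\ r$. A window has sum below $2m-1$ only if all its demands equal $1$.

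The slope of $\widetilde C$ is $(h+p)(r_0-r)<0$ on $(m,2m-1)$ and is positive afterwards. So $\widetilde S=2m-1$ is the unique minimizer, and
$$\widetilde C(\widetilde S)=(m-1)\Big[h(1+q-r)+\frac{\theta q^m}m\Big],\qquad C(\widetilde S)-\widetilde C(\widetilde S)=(m-1)(K(q)-1)\frac{\theta q^m}m .$$
Moreover $C(m)=\widetilde C(m)$, and $\widetilde C(m)-\widetilde C(\widetilde S)\to0$ as $r\downarrow r_0$.

*Smoothing.* Approximate either law weakly by smooth positive densities on $[0,2m]$. By Appendix A.1, the functions $C$ and $\widetilde C$ converge uniformly. The surrogate minimizers lie in $[0,2m]$, so they converge to the unique minimizer found above. We obtain
$$\underline\Gamma\ge g(q_0),\qquad\qquad \underline\Gamma\ge\frac{\theta q^m/m}{h(1+q)+\theta q^m/m}\,(K(q)-1)\quad(0<q<q_0). \tag{5}$$

Let $\bar q=\min\{q_0,1/2\}$. Since $1+q\le3q$ for $q\ge1/2$, (5) gives $\underline\Gamma\ge g(q)/3$ on $[\bar q,q_0]$. Next, $K(1/2)-1\ge(m-1)/3$: this is direct for $m=2,3$, and follows from $K(1/2)\ge m/2$ for $m\ge4$. So for $q<\bar q$ we have $g(q)\le\lambda(\bar q)(m-1)\le3g(\bar q)$. This proves $\underline\Gamma\ge G/9$.

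### A.3 The Upper Bound

We use the Han–Shearer inequality for relative entropy (see [13]). For any probability measure $\nu$ on $\mathbb R^N$ and $1\le j\le N$, its marginals $\nu_A$ satisfy
$$\binom Nj^{-1}\sum_{|A|=j}\mathrm{KL}(\nu_A\,\|\,F^{\otimes j})\le\frac jN\,\mathrm{KL}(\nu\,\|\,F^{\otimes N}). \tag{6}$$
The next lemma bounds the chance of a low window by counting the low windows that follow it, an idea familiar from clumping arguments [14].

**Lemma 1.** *Let $1\le k\le m$, $N=m-k+1$ and $\mathcal E=\{\min_{t\le k}\Sigma_t<a\}$, with $Q_k(a)>0$. For $0\le j\le N$, let $B_j=D_k+\dots+D_{k+j-1}$ and $F_j(x)=\mathbb P(B_j\le x)$. The law of $B_j$ given $\mathcal E$ has relative entropy at most $(j/N)\ln(1/Q_k(a))$ with respect to the law of $B_j$. For $\eta\ge0$ and $0\le J\le N$,*
$$(k+J)\,\pi(a+\eta)\ge Q_k(a)\sum_{j=0}^J\mathbb E[F_j(B_j+\eta)\mid\mathcal E]. \tag{7}$$

*Proof.* The demands $D_k,\dots,D_m$ belong to each of the first $k$ windows. Given $\mathcal E$, they are exchangeable and have density at most $1/Q_k(a)$ with respect to $F^{\otimes N}$. The entropy bound follows from (6) and data processing.

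Let $\tau$ be the first $t$ with $\Sigma_t<a$. For $t\le k$, the event $\{\tau=t\}$ depends only on $D_1,\dots,D_{t+m-1}$ and is invariant under permutations of $D_t,\dots,D_m$. Passing from $\Sigma_t$ to $\Sigma_{t+j}$ removes $j$ of the latter demands and adds $j$ fresh ones. Hence
$$\mathbb P(\tau=t,\ \Sigma_{t+j}<a+\eta)\ge\mathbb E[\mathbb I(\tau=t)\,F_j(B_j+\eta)].$$
Sum over $t\le k$ and $0\le j\le J$. The left sides total at most $\sum_{i=1}^{k+J}\mathbb P(\Sigma_i<a+\eta)$. $\square$

**Lemma 2.** *If $\pi(a)=q^m\in(0,1)$, then $Q_m(a)\le11K(q)q^m$ and $Q_m(a)-q^m\le28(K(q)-1)q^m$.*

*Proof.* Apply Lemma 1 with $k=\lceil m/2\rceil$, $J=N-1$ and $\eta=0$. Then $k+J=m$ and $N\ge m/2$.

Let $\mu_j=\mathbb E[F_j(B_j)\mid\mathcal E]>0$. Unconditionally, $F_j(B_j)$ stochastically dominates a uniform variable on $[0,1]$, so $\mathbb Ee^{-F_j(B_j)/\mu_j}\le\mu_j$. The variational inequality for relative entropy gives $-1\le(j/N)\ln(1/Q_k(a))+\ln\mu_j$. Since $Q_k(a)\ge q^m$, we get $\mu_j\ge e^{-1}q^{mj/N}$. By (7),
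$$mq^m\ge\frac{Q_k(a)}e\cdot\frac{1-q^m}{1-q^{m/N}}\ge\frac{Q_k(a)}e\cdot\frac{1-q^m}{2(1-q)}=\frac{m\,Q_k(a)}{2eK(q)} .$$
The first claim follows from $Q_m\le2Q_k$ and $4e<11$.

Put $\sigma=q^{m/2}$. Bernoulli's inequality gives $1-\sigma\le m(1-q)/2$, so $K(q)\ge2/(1+\sigma)$. If $\sigma\le1/4$, then $K(q)\ge8/5$ and $11K(q)-1\le28(K(q)-1)$. If $\sigma>1/4$, then
$$Q_m(a)-q^m\le1-\sigma^2\le(1+\sigma)^2(K(q)-1)\le25\sigma^2(K(q)-1).\qquad\square$$

Now write $s=\widetilde S$ and $\pi(s)=q^m$. If $q=0$, then $w(s)=0$ by (4), and $s$ is optimal by (2). We assume $q>0$ in all upper bounds from here on.

Then $s>0$, and the left derivative of $\widetilde C$ at $s$ is nonpositive:
$$(h+p)\,\mathbb P(D_1<s)-p+\theta q^m/m\le0 .$$
Since $\mathbb P(D_1<s)\ge q$ and $L$ is convex, this gives
$$q\le q_0,\qquad L(y)\ge L(s)+\frac{\theta q^m}m(s-y)\quad(0\le y\le s). \tag{8}$$

For $a\le s$, put $q_a=\pi(a)^{1/m}$. Then $q_a\le q_0$ and $q_a\le\mathbb P(D_1<a)$, and $Q_m(a)=0$ whenever $q_a=0$. By (4), Lemma 2 and the definition of $G$,
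$$C(s)-\widetilde C(s)\le\frac\theta m\int_0^s(Q_m(a)-q_a^m)\,da\le28G\int_0^s\Big(hq_a+\frac{\theta q_a^m}m\Big)da\le28G\,\widetilde C(s).$$
Together with (2), this proves Theorem 1. $\square$

## B Proof for Theorem 2

We bound outdating in two ways. Lemma 3 compares it with the prescription's own holding cost. Lemmas 4 and 5 compare it with the optimal cost.

Lemma 3 adapts to perishable stock the increasing-failure-rate-average property of cumulative damage models [15]. It holds with equality in the two-value example of Appendix A.2.

**Lemma 3.** *If $\pi(S)=q^m>0$, then $w(S)\le K(q)q^{m-1}H(S)/m$.*

*Proof.* Condition on the stock just after an order, and arrange it on $(0,S]$ from oldest to newest. Let $x_i$ be the amount with remaining life at most $i$, with $x_0=0$. Consider a new unit at position $u\in(x_{m-1},S]$.

After the next $j\le m$ demands $d_1,\dots,d_j$, this stock has been cleared up to position $z_j=\max\{z_{j-1},x_{j-1}\}+d_j$, where $z_0=0$. So the unit is still unsold exactly when $(d_1,\dots,d_j)$ lies in
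$$A_j=\{d\in\mathbb R_+^j:\ x_i+d_{i+1}+\dots+d_j<u\ \text{ for all }0\le i<j\}.$$
Write $a_j=F^{\otimes j}(A_j)$. The unit expires with probability $a_m\le q^m$, and its expected number of holding charges is $a_1+\dots+a_m$.

If $d\in A_m$, then every subsequence $(d_{l_1},\dots,d_{l_j})$ lies in $A_j$, because $l_{i+1}\ge i+1$ and demands are nonnegative. When $a_m>0$, apply (6) to $F^{\otimes m}$ conditioned on $A_m$. Each $j$-dimensional marginal is supported on $A_j$, so its relative entropy is at least $\ln(1/a_j)$. Hence $a_j\ge a_m^{j/m}\ge a_mq^{j-m}$, and
$$a_1+\dots+a_m\ge a_m\,\frac{m}{K(q)q^{m-1}} .$$
This also holds when $a_m=0$. Integrate over $u$, take expectations, and average over periods. Holding charges accrue at rate $H(S)$ and expirations at rate $w(S)$, which proves the claim. $\square$

**Lemma 4.** *Let $s=\widetilde S$, $\pi(s)=q^m>0$ and $1\le k\le m$. There is $S\in[0,s]$ with*
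$$\frac\theta mI_k(S)\le2C^*,\qquad \frac{\theta q^m}m(s-S)\le C^*-L(s).$$

*Proof.* First fix any $S\in[0,s]$ and any policy. Let $Y_t=\max_{t\le i\le k}(S-\Sigma_i)^+$, $Y_{k+1}=0$ and $V_t=Y_t-Y_{t+1}\ge0$. We claim that
$$\sum_{i=1}^k\mathbb I(y_i\ge S)\,V_i\le W_1+\dots+W_{k+m-1}.$$
Indeed, if $t$ indexes the first nonzero term on the left, that side is at most $Y_t=S-\Sigma_t\le y_t-\Sigma_t$, and (1) applies.

The variable $V_i$ depends only on demands from period $i$ onward, so it is independent of $y_i$. Also $\sum_i\mathbb EV_i=I_k(S)$. Summing the inequality over time shifts gives, as $T\to\infty$,
$$2m\sum_{t\le T}\mathbb EW_t\ge I_k(S)\sum_{t\le T}\mathbb P(y_t\ge S)-O(1).$$
Using (8) for the periods with $y_t<S$, we conclude that
$$C^*\ge\min\Big\{\frac{\theta I_k(S)}{2m},\ L(s)+\frac{\theta q^m}m(s-S)\Big\}.$$
Now take the largest $S\in[0,s]$ with $\theta I_k(S)\le2mC^*$. If $S=s$, the second claim follows from (2). Otherwise, apply the last display at levels decreasing to $S$. $\square$

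**Lemma 5.** *For every $\delta>0$ there are $\varepsilon\in(0,1/4)$ and $M<\infty$, depending only on $\delta$, with the following property. If $k=\lceil\varepsilon m\rceil$, $0\le S\le s$ and $\pi(s)=q^m\in(0,1)$, then*
$$\frac mkI_k(s)\le M\,I_k(S)+\big((1+\delta)K(q)+M\big)\,q^m(s-S).$$

*Proof.* The case $S=s$ only needs $M\ge1/\varepsilon$. Otherwise put $\Delta=s-S$, $\eta=\varepsilon^2\Delta$, $a=s-\eta$, $Q=Q_k(a)$ and $K=K(q)$. Monotonicity gives $I_k(s)\le I_k(S)+\Delta Q+\eta Q_k(s)$. By Lemma 2,
$$\frac mkI_k(s)\le\frac{I_k(S)}\varepsilon+\frac mk\Delta Q+11\varepsilon Kq^m\Delta .$$
Also $\Delta\,Q_k(S-\Delta)\le I_k(S)$, since $Q_k$ is nondecreasing and vanishes on $(-\infty,0]$. It therefore suffices to prove that
$$\text{either}\quad\frac mkQ\le(c_\varepsilon K+M_\varepsilon)\,q^m\qquad\text{or}\quad Q\le M_\varepsilon\,Q_k(S-\Delta), \tag{9}$$
with constants depending only on $\varepsilon$, and $c_\varepsilon\to1$ as $\varepsilon\to0$.

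Let $\ell=\ln(1/\varepsilon)$ and $b=\lceil2/\varepsilon^2\rceil$, and let $\mathrm{Ent}$ denote binary entropy. Choose $\gamma\in(0,1/2)$ so small that
$$\frac{2\ell+\ln2}{\ln(1/\gamma)}\le\varepsilon,\qquad\frac{2\ell\gamma+\mathrm{Ent}(\gamma)}{1-\gamma}\le\varepsilon .$$
If $Q\le q^m$, the first alternative in (9) holds. It also holds if $m(1-q)\le8b\ell/\gamma$, by Lemma 2 and $K\le1+m(1-q)$. Assume that neither is the case.

Let $J$ be the largest integer with $q^J\ge\varepsilon$. Then $J\le\ell/(1-q)\le\gamma m/(8b)$. In the notation of Lemma 1, $N\ge(1-\varepsilon)m$. It follows that $J\le\varepsilon k$, $J\le N$, and $\lfloor N/j\rfloor\ge2b/\gamma$ for $1\le j\le J$.

For these $j$, the relative entropy in Lemma 1 is at most
$$e_j:=\frac{j\ln(1/q)}{1-\varepsilon}\le2\ell .$$
By data processing, for any Borel set $A$ and $v=\mathbb P(B_j\in A\mid\mathcal E)$,
$$v\ln\frac1{\mathbb P(B_j\in A)}\le e_j+\mathrm{Ent}(v). \tag{10}$$
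Choose quantiles $\xi_j$ with $\mathbb P(B_j<\xi_j)\le\gamma\le F_j(\xi_j)$.

*Case 1: $\mathbb P(B_j>\xi_j+\eta\mid\mathcal E)\le\gamma$ for all $1\le j\le J$.* Apply (10) to $(-\infty,\xi_j)$ and to $(-\infty,\xi_j+\eta]$. The choice of $\gamma$ and the bound $q^j\ge\varepsilon$ give
$$\mathbb P(B_j<\xi_j\mid\mathcal E)\le\varepsilon,\qquad F_j(\xi_j+\eta)\ge e^{-e_j-\varepsilon}\ge e^{-\varepsilon}\varepsilon^{2\varepsilon}q^j .$$
Hence $\mathbb E[F_j(B_j+\eta)\mid\mathcal E]\ge(1-\varepsilon)e^{-\varepsilon}\varepsilon^{2\varepsilon}q^j$, which also holds for $j=0$. Since $\sum_{j=0}^Jq^j\ge(1-\varepsilon)/(1-q)$, inequality (7) yields
$$(1+\varepsilon)\,k\,q^m\ge Q\,\frac{(1-\varepsilon)^2e^{-\varepsilon}\varepsilon^{2\varepsilon}}{1-q}.$$
As $m(1-q)\le K$, the first alternative holds with $c_\varepsilon=(1+\varepsilon)e^\varepsilon\varepsilon^{-2\varepsilon}(1-\varepsilon)^{-2}$.

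*Case 2: $\mathbb P(B_j>\xi_j+\eta\mid\mathcal E)>\gamma$ for some $1\le j\le J$.* Take $R=\lfloor N/j\rfloor$ disjoint blocks of length $j$ among $D_k,\dots,D_m$. Call a block high if its sum exceeds $\xi_j+\eta$, and let $Z$ count the high blocks. By exchangeability and Jensen's inequality,
$$\mathbb P(\text{the first $b$ blocks are high}\mid\mathcal E)\ge\mathbb E\Big[\Big(\frac{(Z-b)^+}R\Big)^b\,\Big|\,\mathcal E\Big]\ge\Big(\gamma-\frac bR\Big)^b\ge\Big(\frac\gamma2\Big)^b .$$
Replace the first $b$ blocks by independent copies. The resulting demand sequence is again iid with law $F$.

With probability at least $Q(\gamma^2/2)^b$, the event $\mathcal E$ occurred, all $b$ old blocks were high, and all $b$ new sums are at most $\xi_j$. In that event, each of $\Sigma_1,\dots,\Sigma_k$ falls by at least $b\eta\ge2\Delta$, so their new minimum is below $S-\Delta$. Thus $Q_k(S-\Delta)\ge Q(\gamma^2/2)^b$, which is the second alternative. $\square$

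**Two upper bounds.** Let $s=\widetilde S$, $\pi(s)=q^m>0$, $K=K(q)$ and $\lambda=\lambda(q)$. By (2), $C(s)-C^*\le\theta w(s)$. Lemma 3 gives
$$(1-\lambda)\,\theta w(s)\le\lambda K\,L(s).$$
Inequality (4) and Lemmas 4 and 5 give
$$\theta w(s)\le3MC^*+(1+\delta)K\,(C^*-L(s)).$$
Add $\lambda$ times the second inequality to the first. This gives $\theta w(s)\le(3M+(1+\delta)\lambda K)\,C^*$. Since $\lambda K\le G+1$ by (8), we have, for all parameters,
$$\Gamma\le(1+\delta)(G+1)+3M. \tag{11}$$
When $h>0$, Lemma 3 also reads $\theta w(s)\le\beta K(q)q^{m-1}L(s)$. The function $K(q)q^{m-1}$ is increasing, so (2) and (8) give
$$\Gamma\le\beta K(q_0)q_0^{m-1}=\frac{\lambda(q_0)K(q_0)}{1-\lambda(q_0)}. \tag{12}$$

**Passing to the limit.** It suffices to treat subsequences on which $G$ and $K(q_0)$ converge in $[0,\infty]$. At least one of the two limits is infinite. To see this, suppose that $K(q_0)$ is bounded. Since $K(q_0)\ge m(1-q_0)\ge mh/(h+p)$ and $m\to\infty$, the ratio $mh/p$ is bounded. Hence $\beta\to\infty$. For each large fixed $x$, the point $q=1-x/m$ eventually lies in $(0,q_0]$, with $\lambda(q)\to1$ and $K(q)\ge x$. So $G\to\infty$.

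If $G\to\infty$, then (11) gives $\limsup\Gamma/G\le1$. Otherwise $G$ is bounded and $K(q_0)\to\infty$. Then $\lambda(q_0)\to0$, so eventually $h>0$, and (12) gives $\Gamma\le(1+o(1))g(q_0)\le(1+o(1))G$.

For the lower bound, choose $q_1\in(0,q_0]$ with $g(q_1)\sim G$. In both cases $K(q_1)\to\infty$, and so $m(1-q_1)\to\infty$. Fix $\delta\in(0,1)$ and put $q_2=\min\{q_0,\ q_1+\delta(1-q_1)\}$. Then
$$K(q_2)\ge m(1-q_2)\ge(1-\delta)(K(q_1)-1).$$
We claim that eventually $\underline\Gamma\ge\lambda(q_1)(K(q_2)-1)$. If $q_2=q_0$, this follows from the first bound in (5). Otherwise $q_2\ge\delta$, and eventually
$$q_2^m\ge\delta\big(1+(m-1)\delta(1-q_1)\big)q_1^{m-1}\ge2q_1^{m-1}.$$
The fraction in the second bound of (5), evaluated at $q_2$, is then at least $\lambda(q_1)$. This proves the claim, and hence $\liminf\underline\Gamma/G\ge1-\delta$. Letting $\delta\downarrow0$ completes the proof. $\square$

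## C Proof for Theorem 3

For $h>0$ we have $\lambda(q)=\beta q^{m-1}/(1+\beta q^{m-1})$.

(a) Let $\alpha=p/(h+p)$. The equation for $q_0$ reads $q_0=\alpha-\theta q_0^m/(m(h+p))$. Hence $q_0\to\alpha$ and $q_0^m\sim\alpha^m$. Now $g(q_0)\le G\le\beta K(q_0)q_0^{m-1}$, and both ends are asymptotic to $(\theta/h)(1-\alpha)\alpha^{m-1}=(\theta/p)\alpha^m$. Apply Theorem 2.

(b) Put $v=(m-1)(1-q)$. Then $K(q)-1\le2v$ and $q^{m-1}\le e^{-v}$, so
$$g(q)\le2v\,\frac{\beta e^{-v}}{1+\beta e^{-v}}\le2\int_0^\infty\frac{\beta e^{-t}}{1+\beta e^{-t}}\,dt=2\ln(1+\beta).$$
Theorem 1 gives the first claim.

As $p$ varies, $q_0$ takes every value in $(0,1)$. Theorem 2 allows any sequence of penalties, so $\sup_p\Gamma\sim\sup_p\underline\Gamma\sim\sup_{0<q<1}g(q)$. Let $\rho=\beta^{-1/m}$ and $X=m(1-\rho)$, and note that $X\to\infty$.

For fixed $\delta\in(0,1)$, the point $q=\rho+\delta(1-\rho)$ has $\beta q^{m-1}\ge(q/\rho)^m\ge1+\delta X$ and $K(q)\ge(1-\delta)X$. Hence $\sup g\ge(1-o(1))X$.

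Conversely, let $\rho'=\beta^{-1/(m-1)}$. For $q\ge\rho'$ we have $g(q)\le m(1-\rho')$. For $q=t\rho'$ with $t<1$,
$$g(q)\le t^{m-1}m(1-t\rho')\le m(1-\rho')+mt^{m-1}(1-t)\le m(1-\rho')+1 .$$
Bernoulli's inequality gives $m(1-\rho')\le\frac m{m-1}X$, which proves the second claim.

(c) Let $q\downarrow0$ in (5), and use $\Gamma\le m-1$.

(d) We use the two-period recursion of Cohen [3]. Let $s=\widetilde S$, and let $x_t$ be the stock before ordering. Then $x_{t+1}=(s-\max\{x_t,D_t\})^+$ and $W_t=(x_t-D_t)^+$.

For $a\in(0,s)$, put $u=F(a)$, $v=F(s-a)$, $z=\sqrt{uv}$ and $\phi_t(a)=\mathbb P(x_t>a)$. Outside a countable set of $a$, we have $z^2\le\pi(s)\le q_0^2<1$ and
$$\phi_{t+1}(a)=v\,(1-\phi_t(s-a)).$$
Hence $\phi_t(a)\to v(1-u)/(1-uv)$. Since $\mathbb EW_t=\int_0^su\,\phi_t(a)\,da$, symmetrizing under $a\mapsto s-a$ gives
$$w(s)=\frac12\int_0^s\frac{uv(2-u-v)}{1-uv}\,da\le\frac12\int_0^sK(z)z^2\,da .$$
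Also $\mathbb E(s-\Sigma_1)^+=\int_0^sz^2\,da$ and $H(s)=\frac12\int_0^s(u+v)\,da\ge\int_0^sz\,da$. Therefore
$$C(s)-\widetilde C(s)\le G\int_0^s(hz+\theta z^2/2)\,da\le G\,\widetilde C(s).$$
With (2) and (5), this shows $g(q_0)\le\underline\Gamma\le\Gamma\le G$. Both suprema over $p$ thus equal $\sup_{0<q<1}g(q)$. Substituting $q=t/(1+t)$ gives
$$g(q)=\frac{\beta}{1/t+3+\beta+2(1+\beta)t},$$
whose maximum over $t>0$ is $\beta/(\sqrt{1+\beta}+\sqrt2)^2$. $\square$

## D Proof for Proposition 1

(a) First take the three-value law of Appendix A.2, with $q$ small and $r$ slightly above $\kappa\theta q^m/(mp)$. Then $S_\kappa=2m-1$. As $r$ decreases to that value, $C(2m-1)/C(m)\to K(q)/\kappa$. Letting $q\downarrow0$ gives $m/\kappa$.

Next fix $0<\kappa'<\kappa$. Let demand take the values $0,1,m$ with probabilities $\delta,\ 1-\delta-r,\ r$, where $r=\kappa'\theta\delta/p$ and $\delta$ is small. Then $\pi(S)=O(\delta^2)$ for $S<m-1$, and $\pi(S)=m\delta+O(\delta^2)$ on $(m-1,m)$. The weighted surrogate thus decreases up to $m-1$ and increases afterwards. So $S_\kappa=m-1$, and $C(S_\kappa)\ge pr=\kappa'\theta\delta$.

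At level $m$ no sales are lost, and each window in (3) contributes at most its number of zero demands. Hence $0<C(m)\le\theta\delta$, and the ratio is at least $\kappa'$. Let $\kappa'\uparrow\kappa$.

(b) By (4) with $k=m$, the proposed objective lies between $C(S)$ and $(2-1/m)\,C(S)$ for every $S$. $\square$
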